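# Same Floor, Different Law: A Typical Adam Iterate Lies Exponentially Far Below Its Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Under multiplicative gradient noise, signSGD and Adam both show a mean loss of order $\eta^2$ at a constant learning rate $\eta$. This has been taken to mean that neither method anneals itself. The stationary law of signSGD is known exactly, and we ask what the law of Adam looks like.

On a strongly convex quadratic with nondegenerate Gaussian multiplicative noise, in any dimension and for any momentum, we prove that Adam converges to a unique stationary law when $\beta_2$ is near one. Its mean loss is at least $c\eta^2$, but its typical loss is $\eta^2\exp(-\Theta(1/(1-\beta_2)))$. Its preconditioned sharpness does not concentrate at any value as $\beta_2\to1$.

For RMSProp on one coordinate with small noise $\sigma$, we also find the limiting law of a run started on the noiseless two-cycle. The loss is Gamma distributed with shape $(1-\beta_2)/(8\sigma^2)$, and the sharpness is an independent Gaussian.

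## 1. Introduction

Singh, Mishra and Raut (2026) explain when learning-rate cooldown helps by asking whether an optimizer's step shrinks with the gradient. Under multiplicative noise, the SGD step shrinks and the loss converges to zero. The signSGD step does not, and they solve its stationary law, which lives at loss $\Theta(\eta^2)$. They put Adam in the second class, arguing that its update stays of unit size in stationarity and measuring a mean loss proportional to $\eta^2$.

For signSGD the floor holds on every run: one of any two consecutive iterates is at distance at least $\eta/2$ from the minimizer. For Adam, only the mean was measured. **Does a typical Adam iterate sit on the floor?** We show that it does not. With $\delta=1-\beta_2$, our results are the following.

- **The mean has a floor.** For small $\delta$, Adam converges in total variation to a unique stationary law, and its mean loss is at least $c\eta^2$ (Prop. 1).
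- **There is no equilibrium at an edge of stability.** As $\delta\to0$, every limit law of the preconditioned sharpness is free of atoms (Prop. 2).
- **The typical loss is exponentially small.** It equals $\eta^2e^{-\Theta(1/\delta)}$, with both bounds proved (Prop. 3). The typical update is exponentially small too.
- **The small-noise law is explicit.** For RMSProp, a Gamma law connects the noiseless two-cycle to the exponential regime and gives the constant in the exponent (Prop. 4).

## 2. Setup and Noise Model

Let $f(x)=\frac12x^\top Hx$ on $\mathbb R^d$ with $H\succ0$, not necessarily diagonal. The observed gradient is
$$g_t=Hx_t+S(x_t)Z_t,\qquad Z_t\sim N(0,I)\ \text{i.i.d.}$$
The matrix $S(x)$ is continuous in $x$, invertible for $x\ne0$, and satisfies $S(rx)=rS(x)$ for $r\ge0$. One example is $S(x)=\sigma|Hx|I$. Another is $S(x)^2=((x^\top Hx)H+Hxx^\top H)/B$, the covariance of a size-$B$ minibatch in noiseless Gaussian least squares.

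For $d=1$ this includes the Gaussian model of Singh et al. Their separable model with independent noise coordinates is a product of such chains, so Propositions 1–3 apply to it when every initial coordinate is nonzero.

We study Adam (Kingma and Ba 2015) without damping or bias correction. With $\beta=\beta_1\in[0,1)$, $\kappa=1-\beta$ and coordinatewise operations,
$$m_{t+1}=\beta m_t+\kappa g_t,\qquad v_{t+1}=(1-\delta)v_t+\delta g_t^2,\qquad x_{t+1}=x_t-\eta\,\frac{m_{t+1}}{\sqrt{v_{t+1}}}.$$
The state space is $\mathcal S=\{(x,m,v):x\ne0,\ v\in(0,\infty)^d\}$. Constants $c,C>0$ may change from line to line and may depend on $H,S,\beta$, but not on $\eta$ or $\delta$. We write $\mathbb E_t$ for expectation given the past before $Z_t$ is drawn.

Propositions are stated in the original variables. The lemmas and the proofs of Propositions 1–3 use rescaled ones: multiply $x,m,g$ by $\sqrt\delta/\eta$ and $v$ by $\eta^{-2}$. Then
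$$v_{t+1}=(1-\delta)v_t+g_t^2,\qquad x_{t+1}=x_t-u_{t+1},\qquad u_t:=m_t/\sqrt{v_t}.$$
We also set
$$a_{t,i}=\frac{|x_t|}{\sqrt{v_{t,i}+|x_t|^2}},\qquad \ell_{t,i}=\log\frac{v_{t+1,i}}{(1-\delta)v_{t,i}}\ge0,\qquad z_t=(x_t,\beta x_{t-1}),$$
with norm $\|z_t\|=|x_t|+\beta|x_{t-1}|$. The vector $G_t=g_t/|x_t|$ is conditionally Gaussian, with bounded mean and covariance between $cI$ and $CI$.

## 3. Adam Has a Floor in the Mean

Write $\bar{\mathbb E}X=T^{-1}\sum_{t<T}\mathbb EX_t$, and define $\bar{\mathbb P}$ likewise.

**Lemma 1 (A priori bounds).** *There are $\delta_0,C>0$, and for each $\alpha>0$ a constant $C_\alpha$, such that for $\delta\le\delta_0$, any start in $\mathcal S$, all $i$ and all large $T$,*
$$\bar{\mathbb E}(\ell_i+a_i^2+|u|^2)\le C\delta,\qquad \bar{\mathbb E}|\log v_i|\le C,\qquad \bar{\mathbb P}\big(e^{-C_\alpha/\delta}\le|x|\le C_\alpha\big)\ge1-\alpha .$$

The proof is in Appendix A.

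**Proposition 1 (Stationary law and mean floor).** *For $\delta\le\delta_0$, Adam has a unique stationary law $\pi_\delta$ on $\mathcal S$ and converges to it in total variation from every start. The stationary laws of $v/\eta^2$ form a tight family in $(0,\infty)^d$, and $\mathbb E_{\pi_\delta}f\ge c\eta^2$.*

*Proof.* Appendix B proves the first sentence. The bounds of Lemma 1 pass to $\pi_\delta$ by Fatou's lemma, which gives tightness. For the two-sided stationary chain, $v_0=\sum_{j\ge0}(1-\delta)^jg_{-1-j}^2$. Hence $C\,\mathbb E|x|^2\ge\mathbb E|g|^2=\delta\,\mathbb E\sum_iv_i\ge c\delta$. Undoing the rescaling gives the floor. ∎

In Sections 4 and 5 the chain is stationary. Since $\|z\|\le2|x|+|u|$, Lemma 1 gives, for compact $K\subset(0,\infty)^d$ and $r>0$,
$$\mathbb E|\log v_{t+1}-\log v_t|\le C\delta,\qquad \mathbb P(v\in K,\ \|z\|>r)\le C_{K,r}\,\delta.\tag{1}$$

## 4. Adam Does Not Settle at Any Edge of Stability

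Freezing $v$ turns Adam into the heavy-ball method
$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-hg_t,\qquad h=\kappa\operatorname{diag}(v)^{-1/2}.\tag{2}$$
Let $\gamma(v)=\lim_n n^{-1}\mathbb E\log\|z_n\|$ be its Lyapunov exponent.

**Lemma 2 (Local drift).** *The function $\gamma$ is well defined and real-analytic, and $\gamma(sv)\to\infty$ as $s\downarrow0$. For each $v^*$ there are $r,c>0$ such that the following hold for Adam whenever $\delta$, $|v_t-v^*|$ and $\|z_t\|$ are at most $r$.*

*(i) A bounded function $F$, depending only on $v^*$, satisfies $\mathbb E_tF(z_{t+1})\ge F(z_t)+c\|z_t\|$.*

*(ii) If $\gamma(v^*)\ne0$, there are $\theta$ with $\theta\gamma(v^*)<0$ and $W(z)\asymp\|z\|^\theta$, depending only on $v^*$, such that $\mathbb E_tW(z_{t+1})\le(1-c)W(z_t)$.*

The proof is in Appendix C. Part (i) holds even when $\gamma(v^*)=0$: because of the noise, $\|z\|$ then grows in mean although its logarithm has no drift. This upgrades the second-moment bound of Lemma 1 to a first-moment bound of the same order.

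**Lemma 3 (Small gradients contribute little).** *For compact $K\subset(0,\infty)^d$ and small $\delta$,*
$$\mathbb E[\min(1,\|z\|);\,v\in K]\le C_K\delta .$$

*Proof.* By compactness it suffices to treat a neighborhood of one point $v^*$. Take a smooth $\chi\ge0$ that equals one near $v^*$ and has compact support in the ball of Lemma 2. Stationarity of $\chi(v_t)F(z_t)$ and the first bound in (1) give
$$\mathbb E\big[\chi(v_t)(F(z_{t+1})-F(z_t))\big]=O(\delta).$$
The event $\|z_t\|>r$ contributes $O(\delta)$ by the second bound in (1). Its complement contributes at least $c\,\mathbb E[\chi(v_t)\|z_t\|;\,\|z_t\|\le r]$. This last expectation is therefore $O(\delta)$, and (1) covers the rest. ∎

**Proposition 2 (No edge).** *Let $\nu$ be a weak limit of the stationary laws of $v/\eta^2$ as $\delta\to0$. Then $\nu(\gamma=0)=0$. Moreover, the corresponding limit law of the preconditioned sharpness $\lambda_{\max}(\eta\operatorname{diag}(v)^{-1/2}H)$ has no atoms.*

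*Proof.* Write $\mathcal D\varphi(v)=\frac{d}{ds}\varphi(e^sv)|_{s=0}$. We show that, for every locally Lipschitz $\Gamma$ with continuous $\mathcal D\Gamma$,
$$\nu(\Gamma=0,\ \mathcal D\Gamma\ne0)=0.\tag{3}$$
Take $\chi\in C_c^\infty((0,\infty)^d)$ and $s\in(0,1]$, and put $\varphi=s\chi\arctan(\Gamma/s)$. Then $|\varphi|\le Cs$, and $\varphi$ is Lipschitz uniformly in $s$. Stationarity gives
$$\mathbb E\big[\varphi(v_t)-\varphi((1-\delta)v_t)\big]=\mathbb E\big[\varphi((1-\delta)v_t+g_t^2)-\varphi((1-\delta)v_t)\big].$$
The left side divided by $\delta$ tends to $\int\mathcal D\varphi\,d\nu$.

To bound the right side, let $K$ be a compact neighborhood of $\operatorname{supp}\chi$.

- On $\{v_t\in K\}$, the integrand has absolute value at most $C\min(s,|g_t|^2)\le C\sqrt s\min(1,|g_t|)$. By Lemma 3 this contributes at most $C\sqrt s\,\delta$.
- On $\{v_t\notin K\}$, for small $\delta$, the integrand vanishes unless $v_{t+1}\in\operatorname{supp}\chi$. By (1) this contributes at most $Cs\delta$.

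Thus $|\int\mathcal D\varphi\,d\nu|\le C\sqrt s$. As $s\to0$, $\mathcal D\varphi$ converges boundedly to $\chi\,\mathcal D\Gamma\,\mathbf 1_{\Gamma=0}$. Since $\chi$ is arbitrary, (3) follows.

By Lemma 2, $\gamma$ is analytic and not identically zero along each ray. So every zero of $\gamma$ lies in $\{\mathcal D^j\gamma=0,\ \mathcal D^{j+1}\gamma\ne0\}$ for some $j\ge0$, and each of these sets is null by (3). The sharpness $\Lambda(v)$ is locally Lipschitz and satisfies $\mathcal D\Lambda=-\Lambda/2\ne0$. Apply (3) to $\Lambda$ minus any constant. ∎

## 5. A Typical Iterate Is Exponentially Far Below the Floor

**Proposition 3 (Typical loss).** *For every $\alpha>0$ there are $0<c_\alpha<C_\alpha$ such that, for all sufficiently small $\delta$, every $\eta>0$ and every start in $\mathcal S$,*
$$\lim_{T\to\infty}\mathbb P\big(\eta^2e^{-C_\alpha/\delta}\le f(x_T)\le\eta^2e^{-c_\alpha/\delta}\big)\ge1-\alpha .$$

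*Proof.* By Proposition 1 we may work in stationarity. The rescaling changes $f/\eta^2$ by a factor $\delta$, which the exponentials absorb. The lower bound is then in Lemma 1.

If the upper bound fails, there are a sequence $\delta\to0$ and numbers $c_\delta\to0$ such that the events $B=\{\|z_0\|>e^{-c_\delta/\delta}\}$ have probability bounded away from zero. Pass to a subsequence along which the law of $v$ converges to some $\nu$.

Fix $v^*$ with $\gamma(v^*)\ne0$, and take $r,\theta,W$ from Lemma 2. Let $O$ be the open ball of radius $r/2$ about $v^*$. For $\tau>0$, put $n=\lfloor\tau/\delta\rfloor$ and
$$A=\{|v_t-v^*|\le r\text{ and }\|z_t\|\le r\text{ for all }|t|\le n\}.$$
By (1), Markov's inequality and a union bound, $\mathbb P(v_0\in O,A^c)\le C\tau$ for small $\delta$.

If $\gamma(v^*)<0$, then $\theta>0$. Iterating Lemma 2(ii) from time $-n$ gives $\mathbb E[W(z_0);A]\le C(1-c)^n$.

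If $\gamma(v^*)>0$, then $\theta<0$. Iterating from time $0$ gives $\mathbb E[W(z_n);A\cap B]\le Ce^{|\theta|c_\delta/\delta}(1-c)^n$, and $W(z_n)\ge c$ on $A$.

In both cases,
$$\mathbb P(A\cap B)\le Ce^{|\theta|c_\delta/\delta}(1-c)^n\to0 .$$
Since $\tau$ is arbitrary, $\mathbb P(B,\,v_0\in O)\to0$. By Proposition 2, finitely many such open balls cover all but an arbitrarily small part of $\nu$. Hence $\mathbb P(B)\to0$, a contradiction. ∎

**Remark 1 (The update anneals).** Since $|x_{T+1}-x_T|\le|x_T|+|x_{T+1}|$, the typical update is also at most $\eta e^{-c/\delta}$. Singh et al. observe shrinking Adam updates on real data and attribute them to non-stationarity. Proposition 3 shows that they also occur in the stationary quadratic model.

**Mechanism.** The informal picture is as follows. To hold $v$ at the stability boundary, gradients would have to replenish it steadily. At that boundary, however, $\log\|z\|$ behaves like a random walk and cannot stay at one level. So $v$ is replenished in bursts and decays freely between them. For stretches of order $1/\delta$ steps, Adam then acts as a heavy-ball method that contracts or expands geometrically.

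## 6. The Exact Law at Small Noise

Take $d=1$, $\beta=0$, $f(x)=\lambda x^2/2$ and $g_t=\lambda x_t(1+\sigma Z_t)$. When $\sigma=0$, RMSProp has the two-cycle $x=\pm\eta/2$, $v=v_\circ:=\lambda^2\eta^2/4$ (see Ma, Wu and E 2021). On it the loss equals $f_\circ=\lambda\eta^2/8$ at every step. The effect of noise is governed by
$$k=\frac{1-\beta_2}{8\sigma^2}.$$

**Proposition 4 (Gamma–Gaussian law).** *Start on the two-cycle. Let $\sigma\to0$ with $k\to k_*\in[0,\infty)$ and $1/\delta$ at most polynomial in $1/\sigma$. Let $\delta T\to\infty$ with $\delta T=\sigma^{-o(1)}$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. Then*
$$\frac{v_t/v_\circ-1}{2\sigma}\Rightarrow N(0,1).$$
*Jointly with this limit, and independently of it:*

*(i) if $k_*>0$, then $f(x_t)/f_\circ$ converges to the Gamma law with shape and rate $k_*$;*

*(ii) if $k_*=0$, then*
$$\frac{1-\beta_2}{8\sigma^2}\,\log\frac{f_\circ}{f(x_t)}\Rightarrow\operatorname{Exp}(1).$$

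*Proof sketch.* To first order in $\sigma$, the pair $(v,\log f)$ moves along the closed orbits of a Hamiltonian flow. At second order, noise adds energy and the moving average removes it. Balancing the two identifies a Gibbs law. Appendix D gives the full proof. ∎

**Remark 2 (Reading the constant).** For large $k_*$ the Gamma law concentrates at the floor. In regime (ii) the median loss is
$$f_\circ\cdot2^{-(8+o(1))\sigma^2/(1-\beta_2)}.$$
At $\beta_2=0.999$, the crossover $k=1$ corresponds to about $1.1\%$ relative gradient noise. At $10\%$ noise, the limiting formula puts the median more than twenty orders of magnitude below $f_\circ$.

## 7. Scope and Limitations

**Order of limits.** Propositions 2 and 3 fix the objective, the noise and $\beta_1$, and then send $\beta_2\to1$. Their constants are not uniform in the dimension or the noise level. They assume no additive noise and no damping.

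**The explicit law.** Proposition 4 concerns a run without momentum, started on the two-cycle and sampled at a random time. We do not prove that the same formula describes $\pi_\delta$. The numbers in Remark 2 evaluate the limit law and are not simulation results.

**Cooldown.** The conclusion of Singh et al. about the expected loss stands: a constant rate cannot drive it to zero. For Adam with $\beta_2$ near one, however, that expectation comes from rare events.

## 8. Related Work

The closest work is Singh et al. (2026), which supplies the model, the signSGD law and the measurement of Adam's mean floor.

Cycles and spikes of Adam are well documented (Bock and Weiß 2019; Ma, Wu and E 2021). Bai et al. (2025) trace spikes to free decay of $v$ past the stability threshold, and that part of our informal mechanism is theirs. Cohen et al. (2022) observe that the full-batch preconditioned sharpness equilibrates at this threshold. Fong and Yang (2026) prove a restoring tendency toward it on rank-one quadratics. Stationary laws have been studied for diffusion models of Adam with persistent noise (Compagnoni et al. 2025; Nyström 2026). To our knowledge, these works do not give the exponential order of the typical loss, the absence of atoms, or the Gamma law.

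Several tools are borrowed. Appendix A uses the decorrelated step of Ward, Wu and Bottou (2019) and a variant of the auxiliary function of Wang et al. (2023). Homogeneous drift functions near a fixed point follow Baxendale and Stroock (1988). The oscillator in Appendix D has the form found by Damian, Nichani and Lee (2023) for gradient descent, and averaging over its orbits follows the approach of Freidlin and Wentzell (2012).

## 9. Conclusion

Under multiplicative noise, signSGD and Adam share a floor in the mean but have very different laws. A typical signSGD iterate sits on the floor. A typical Adam iterate lies below it by a factor exponential in the memory length $1/(1-\beta_2)$. For RMSProp at small noise, the single ratio $(1-\beta_2)/(8\sigma^2)$ governs the passage between these behaviors.

# Technical Appendix

A prime denotes the next time step in Appendices A and C.

## A. A Priori Bounds (Lemma 1)

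Take $\delta\le1/2$ so small that $\beta/\sqrt{1-\delta}\le\bar\beta:=(1+\beta)/2$. Put $V=\sum_iv_i$, $q_i=|g_i|/\sqrt{v_i'}$ and $R=|x'|/|x|$. Boundary terms that vanish as $T\to\infty$ are absorbed in the constants.

**No sudden collapse.** Choose $i$ with $|x_i|\ge|x|/\sqrt d$. Set $w=(1-\delta)v_i$, $Y=g_i/x_i$ and $\mu=\beta m_i/x_i$. Then $x_i'=x_i(1-\phi)$ with $\phi=(\mu+\kappa Y)/\sqrt{v_i'}$, and
$$1-\phi^2=\frac{Q(Y)}{we^{\ell_i}},\qquad Q(Y)=(x_i^2-\kappa^2)Y^2-2\kappa\mu Y+w-\mu^2 .$$
Considering $\mu^2\le w/2$ and its complement shows that the largest absolute coefficient $\|Q\|$ is at least $c\min(w,\sqrt w)$.

The Carbery–Wright inequality (2001) states that a quadratic polynomial in a Gaussian satisfies $\mathbb P(|Q|\le s\|Q\|_{L^2})\le C\sqrt s$. Here $\|Q\|_{L^2}\asymp\|Q\|$, because $Y$ ranges over a compact family of nondegenerate Gaussians. Put $\zeta=\min(1,|Q(Y)|/\|Q\|)$. Since $|1-\phi|\ge\frac13\min(1,|1-\phi^2|)$,
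$$R\ge c\,\zeta e^{-\ell_i}\min(1,v_i^{-1/2}),\qquad \mathbb P_t(\zeta\le s)\le C\sqrt s.\tag{4}$$
In particular, the chain stays in $\mathcal S$ almost surely.

**Step sizes.** For every $i$,
$$\min(1,|G_i|)\,a_i\le q_i\le2(1+|G_i|)\,a_i,$$
so $\mathbb E_tq_i^j\asymp a_i^j$ for $j=1,2,3$. Also $|u_i'|\le\bar\beta|u_i|+q_i$, and convexity gives
$$|u_i'|^j\le\bar\beta|u_i|^j+Cq_i^j.\tag{5}$$
Since $q_i\le1$, we have $|u_t|\le C$ after finitely many steps. Hence $|x_T|=O(T)$ and $\mathbb E\log v_{T,i}\le O(\log T)$. Telescoping gives $\bar{\mathbb E}\ell_i\le C\delta$. As $q_i^2=1-e^{-\ell_i}\le\ell_i$, the first bound of Lemma 1 follows.

**Comparing coordinates.** Put $\Psi_i=|x|a_i$ and $\Psi=|x|^2/\sqrt{V+|x|^2}$. The increments
$$D_i=\sqrt{v_i'}-\sqrt{(1-\delta)v_i}\ge\tfrac12|g_i|q_i,\qquad D=\sqrt{V'}-\sqrt{(1-\delta)V}\le|g|^2/\sqrt{V'}$$
satisfy $\mathbb E_tD_i\ge c\Psi_i$ and $\mathbb E_tD\le C\Psi$. Moreover,
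$$\sum_{t<T}D_{t,i}=\sqrt{v_{T,i}}-\sqrt{v_{0,i}}+(1-\sqrt{1-\delta})\sum_{t<T}\sqrt{v_{t,i}},$$
and the same identity holds for $D$ and $V$. Since $v_i\le V$,
$$\bar{\mathbb E}\Psi_i+\delta\,\bar{\mathbb E}\sqrt V\le C\,\bar{\mathbb E}\Psi+o(1).\tag{6}$$

**Cubic terms.** Updating $v_i$ multiplies $\Psi_i$ by at most $(1-\delta)^{-1/2}(1+a_i^2G_i^2)^{-1/2}$. The derivative of $\Psi_i$ in $|x|$ lies in $[0,2a_i]$, and $a_i$ increases with $|x|$. So updating $x$ adds at most $2a_i'|u'|$. Therefore
$$\mathbb E_t\Psi_i'\le(1+\delta-ca_i^2)\Psi_i+\mathbb E_t(a_i'^2+|u'|^2).$$
Averaging gives $\bar{\mathbb E}|x|a_i^3\le C\delta(1+\bar{\mathbb E}\Psi_i)$.

For $j=1,3$, inequality (5) and $|x'|\le|x|+|u'|$ give
$$|x'||u_i'|^j\le\bar\beta|x||u_i|^j+C|x|q_i^j+C|u'|^2 .$$
Hence $\bar{\mathbb E}|x||u_i|^j\le C\bar{\mathbb E}|x|a_i^j+C\delta$. Together with (6),
$$\bar{\mathbb E}\big[|x|(a_i^3+|u_i|^3+\delta|u_i|)\big]\le C\delta(1+\bar{\mathbb E}\Psi).\tag{7}$$

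**Descent.** Let $y=x-(\beta/\kappa)u$. Then
$$y'-y=-\frac{u'-\beta u}{\kappa}=-\frac g{\sqrt{v'}}+\frac\beta\kappa\,u\big(1-\sqrt{v/v'}\big).$$
We have $|1-\sqrt{v_i/v_i'}|\le C(q_i^2+\delta)$ and
$$\left|\frac{g_i}{\sqrt{v_i'}}-\frac{g_i}{\sqrt{(1-\delta)v_i+|x|^2}}\right|\le2q_ia_i^2(1+G_i^2).$$
Using $\mathbb E_tg=Hx$ and $|u_i|a_i^2\le|u_i|^3+a_i^3$, we obtain
$$\mathbb E_tf(y')-f(y)\le-c\Psi+C\sum_i|x|(a_i^3+|u_i|^3+\delta|u_i|)+C(|u|^2+\mathbb E_t|u'|^2).$$
By (7), $\bar{\mathbb E}\Psi\le C\delta(1+\bar{\mathbb E}\Psi)$. For small $\delta$ this gives $\bar{\mathbb E}\Psi\le C\delta$, and then (6) gives $\bar{\mathbb E}\sqrt V\le C$. These two bounds imply the upper bound on $|x|$ in Lemma 1.

**Lower bounds.** By (4), $\bar{\mathbb E}\log^-R\le C$. Telescoping gives $\bar{\mathbb E}\log R\le o(1)$, so also $\bar{\mathbb E}\log^+R\le C$. Now
$$(v_i')^{-1/2}=|u_i'|/|m_i'|\le(1+R)\,|x|/|m_i'|,$$
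and $m_i'/|x|$ has a bounded conditional density. Hence $\bar{\mathbb E}\log^-v_i\le C$.

Finally, take $b$ small and $n=\lceil\delta^{-1}\log(2/b^2)\rceil$. By Markov's inequality, outside an event of averaged probability $\alpha/2$,
$$V_t\ge b,\qquad V_{t-n}\le1/b,\qquad \sum_{s=t-n}^{t-1}(|G_s|^2+\log^-R_s)\le n/b .$$
When these hold,
$$b/2\le\sum_{s=t-n}^{t-1}|g_s|^2\le|x_t|^2e^{2n/b}\,n/b.$$
This gives $|x_t|\ge e^{-C_\alpha/\delta}$. ∎

## B. Ergodicity (Proposition 1)

Fix $\delta\le\delta_0$. The chain is Feller on $\mathcal S$, and its time-averaged laws are tight there by Lemma 1. So it has a stationary law.

Any finite sequence of gradients has an almost everywhere positive density, and the state depends continuously on that sequence. We may therefore treat the gradients as controls, one coordinate at a time.

**A reachable point.** The control $-\beta m/\kappa$ sets $m=0$. From $m=0$, the control $0$ fixes $x$ and shrinks $v$. The pair of controls $(r,-\beta r)$ restores $m=0$ and moves $x$ by $-\kappa r/\sqrt{(1-\delta)v+r^2}$, which can be any number in $(-\kappa,\kappa)$.

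So we can move $x$ anywhere, wait, and then apply the pair with $r=1$. For any fixed $x^*$, every neighborhood $O$ of
$$s^*=(x^*,\,0,\,(1-\delta+\beta^2)\mathbf 1)$$
thus has $P^n(s,O)>0$ for every $s$ and all large $n$. Choose $|x^*|$ so large that three steps from near $s^*$ cannot reach $x=0$.

**A small set.** Starting at $s^*$, consider the map $(g_0,g_1,g_2)\mapsto(m_3,v_3,x_3)$ in one coordinate. The level set of $(m_3,v_3)$ through $(0,1,-\beta)$ is an ellipse centered at zero, and the gradients of $m_3$ and $v_3$ are independent on it.

On this ellipse $x_3-x^*$ is odd, and it is nonzero at $(0,1,-\beta)$. Its tangential derivative is therefore nonzero somewhere, and there the map has full rank. By the inverse function theorem, $P^3(s,\cdot)$ dominates a fixed multiple of Lebesgue measure on a ball, for all $s$ in a neighborhood $O$ of $s^*$.

**Recurrence.** By tightness, almost every path visits some compact set infinitely often. From a compact set, the Feller property and reachability give a uniformly positive chance of entering $O$ within a bounded time. Hence $O$ is visited infinitely often from every start.

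The chain is therefore positive Harris recurrent. It is aperiodic because $P^n(s,O)>0$ for all large $n$. Such a chain converges in total variation to its unique stationary law from every start (Meyn and Tweedie 2009, Thm. 13.3.3). ∎

## C. The Frozen Dynamics (Lemma 2)

Write $z=(x,b)\in\mathbb R^d\times\beta\mathbb R^d$. Recursion (2) reads
$$z'=((1+\beta)x-b-hg,\ \beta x).$$
Put $\rho=\|z'\|/\|z\|$ and $\omega=z/\|z\|$. Constants in this appendix are locally uniform in $h$.

We have
$$\rho\le C(1+|Z|),\qquad \mathbb P(\rho\le s)\le Cs.\tag{8}$$
For $\beta>0$, the second bound follows by solving for $z$, which gives $\rho\ge c/(1+|Z|)$. For $\beta=0$, it holds because $x'/|x|$ is a nondegenerate Gaussian.

**Mixing of the direction.** On $\{x\ne0\}$, with $\hat x=x/|x|$,
$$z'=|x|\,(X,\beta\hat x),\qquad X=(1+\beta)\hat x-b/|x|-hG .$$
Let $\Omega_s$ be the set of unit states with $|x|\ge s$. For some $s>0$, from any unit state,
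$$\mathbb P(\omega'\in\Omega_s,\ \rho\ge s)\ge\tfrac12.\tag{9}$$
Indeed, if $|x|$ is small then $x'$ is close to $-b$ with high probability. Otherwise $x'$ has a bounded density.

From $\Omega_s$, the density of $X$ is bounded below on compact sets. After the step in (9), require the next two values $X_1,X_2$ to lie in $\{1\le|X|\le2\}$. Their joint density there is bounded below, and the resulting direction is that of $(X_2,\beta\hat X_1)$. So the direction kernel $P_h$ satisfies Doeblin's condition in three steps.

Let $\Pi_h$ be its invariant law. The function $F_h(\omega)=\mathbb E_\omega\log\rho$ is bounded by (8). Then $\gamma=\Pi_h(F_h)$, and $\psi-P_h\psi=F_h-\gamma$ has a bounded solution $\psi$. In particular, for unit starts,
$$|\mathbb E\log\|z_n\|-n\gamma|\le C.\tag{10}$$

**Analyticity.** Both $P_h$ and $F_h$ depend on $h$ only through the Gaussian density of $\xi=hG$. This density extends holomorphically to nearby complex $h$, with a bound $Ce^{-c|\xi|^2}$ uniform in $\hat x$. The argument for (8) shows that $|\log\rho|$ has uniformly bounded integral against this bound.

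Hence $P_h$ is analytic in operator norm on bounded functions, and $F_h$ is analytic in supremum norm. The spectral projection for the isolated simple eigenvalue $1$ is then analytic (Kato 1966, Ch. VII), and so is $\gamma$.

The first coordinate of $X$ is Gaussian with standard deviation at least $ch_{11}$. This gives $\gamma\ge\log h_{11}-C$ with $C$ independent of $h$, so $\gamma(sv)\to\infty$ as $s\downarrow0$.

**Drift functions.** Suppose $\gamma\ne0$. By (10), choose $n$ with $\operatorname{sign}(\gamma)\,\mathbb E\log\|z_n\|\ge1$ for unit starts. By (8) and Taylor expansion, $\mathbb E\|z_n\|^\theta\le1-|\theta|/2$ for some small $\theta$ with $\theta\gamma<0$ and $|\theta|\le1/8$. Then
$$W(z)=\sum_{j<n}\mathbb E_z\|z_j\|^\theta$$
satisfies (ii) for the frozen chain. If $\gamma<0$, put $F_0=-W$.

Suppose $\gamma\ge0$. The variable
$$U=\log(\|z_2\|/\|z_0\|)+\psi(\omega_2)-\psi(\omega_0)$$
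has mean $2\gamma\ge0$. By (9) and the lower density bound for $X$, $\mathbb P(U\ge1)\ge c$ uniformly in the start. Thus
$$\mathbb Ee^U\ge1+\mathbb E(e^U-1-U)\ge1+c .$$
Iterating gives an $n$ with $\mathbb E\|z_n\|\ge2\|z_0\|$. Put $F_0(z)=\sum_{j<n}\mathbb E_z\|z_j\|$.

In either case, $F_0$ is homogeneous of some degree $\theta_0\in(0,1]$ and has drift at least $c\|z\|^{\theta_0}$. By (8), $W$ and $F_0$ are continuous on the whole unit sphere, and the inequalities extend to its points with $x=0$.

**Transfer to Adam.** For Adam,
$$x'=x+\sqrt{v/v'}\,(\beta x-b)-\kappa g/\sqrt{v'} .$$
Take any sequence with $v\to v^*$, $\delta\to0$, $z\to0$ and $z/\|z\|\to\omega$. For each $Z$, the vector $z'/\|z\|$ converges to the frozen update of $\omega$, and its norm is at most $C(1+|Z|)$.

The moment of order $-1/4$ of that norm is also bounded. For $\beta>0$ this follows by solving for $b$, and for $\beta=0$ it follows from (4).

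Uniform integrability and compactness of the sphere now transfer both strict drift inequalities to Adam, for small $r$. Finally, take $F=F_0\mathbf 1_{\|z\|\le1}$. The truncation changes the drift by $o(\|z\|^{\theta_0})$ as $z\to0$, and $\|z\|^{\theta_0}\ge\|z\|$ there. ∎

## D. The Gamma–Gaussian Law (Proposition 4)

Notation is local to this appendix. Set $\varepsilon=4\sigma$ and $\tau=\delta T$, so that $\delta=\varepsilon^2k/2$. Define
$$p=\frac{v/v_\circ-1}{2\sigma},\qquad \xi=\log\frac f{f_\circ},\qquad w=ke^\xi,\qquad J=w-k,\qquad \mathcal E=\frac{p^2}2+J-k\xi\ge0 .$$
With $Y=1+\varepsilon Z/4$, the exact increments are
$$\Delta p=\varepsilon(Y^2w-k)-\delta p,\qquad \Delta\xi=2\log\left|\frac{2Y}{\sqrt{1+\varepsilon(p+\Delta p)/2}}-1\right|.\tag{11}$$

**Expansion.** Let $M=\tau^2\log(1/\sigma)$, and replace each $Z_t$ by $Z_t\mathbf 1_{|Z_t|\le M}$. Since $T$ is at most polynomial in $1/\sigma$, this changes the run with probability $o(1)$. It changes $\mathbb EZ^2$ by less than any power of $\sigma$.

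Let $N$ be the smaller of $T$ and the first time that $\mathcal E>M$. Write $\tilde O$ for bounds up to factors $\sigma^{-o(1)}$. Up to time $N$, the variables $p$, $w$ and $k\xi$ are $\tilde O(1)$. Expanding (11) gives
$$\begin{aligned}
\Delta p&=\varepsilon J+\tfrac12\varepsilon^2(Zw-kp)+\tilde O(\varepsilon^3w),\\
\Delta\xi&=\varepsilon(Z-p)+\varepsilon^2\big(-J+\tfrac18p^2+\tfrac14Zp-\tfrac14Z^2\big)+\tilde O(\varepsilon^3).
\end{aligned}$$
Substitute these into
$$\Delta\mathcal E=p\Delta p+\tfrac12(\Delta p)^2+J\Delta\xi+\tfrac12w(\Delta\xi)^2+\tilde O(\varepsilon^3w).$$
This yields $\Delta\mathcal E=\varepsilon JZ+\tilde O(\varepsilon^2(w+k))$ and
$$\mathbb E_t\Delta\mathcal E=\tfrac12\varepsilon^2\big[w-J^2+J(\tfrac54p^2-\tfrac12)\big]+\tilde O(\varepsilon^3(w+k)).\tag{12}$$
The factor $w+k$ in these errors is what lets us treat $k\to0$.

**Two balance identities.** Define $\langle X\rangle=(kT)^{-1}\mathbb E\sum_{t<N}X_t$. Summing the first equation in (11) gives $\langle w\rangle\le1+\tilde O(\varepsilon)$.

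Let $\mathcal L=J\partial_p-p\partial_\xi$, and note that $\mathcal L\mathcal E=0$. Let $\varphi$ be a smooth function of $(p,w,k\xi)$ whose derivatives up to order two grow polynomially, uniformly in $k$. Then $\mathbb E_t\Delta\varphi=\varepsilon\mathcal L\varphi+\tilde O(\varepsilon^2(w+k))$. Summing and using $\varepsilon kT=2\tau/\varepsilon$ gives
$$\langle\mathcal L\varphi\rangle=\tilde O(\varepsilon).\tag{13}$$

Next let $\phi'=\psi$, where $\psi\equiv1$ or $\psi\in C_c^\infty(\mathbb R)$. Expand $\Delta\phi(\mathcal E)$ to second order using (12). The term $J(\frac54p^2-\frac12)\psi(\mathcal E)$ equals $\mathcal L[(\frac5{12}p^3-\frac p2)\psi(\mathcal E)]$, so (13) removes it. What remains is
$$\mathbb E\phi(\mathcal E_N)-\phi(0)=\tau\big\langle w\psi+J^2(\psi'-\psi)\big\rangle+\tilde O(\varepsilon).\tag{14}$$

**Tightness.** With $\psi\equiv1$, (14) gives $\mathbb E\mathcal E_N+\tau\langle J^2\rangle\le\tau+o(1)$. Hence $\mathbb P(N<T)\to0$ and $\langle J^2\rangle\le1+o(1)$. Now apply (13) to
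$$\mathcal L(pJ+p^3/3)=J^2-kp^2,\qquad \mathcal L(kp\xi)=kJ\xi-kp^2 .$$
Since $\mathcal E\le p^2/2+J\xi$, we get $\langle k\mathcal E\rangle\le2$ for small $\sigma$.

The quantity $\langle kX\rangle$ is the expectation of $X_t\mathbf 1_{t<N}$ at the uniform time $t$. So $\mathcal E_t$ is tight, and it suffices to identify each subsequential limit. For $\psi\in C_c^\infty(\mathbb R)$, the function $\phi$ is bounded, and (14) gives
$$\big\langle w\psi+J^2(\psi'-\psi)\big\rangle\to0.\tag{15}$$

**The case $k_*>0$.** Let $\mu$ be a limit law of $(p,\xi)$. By (13), it is invariant under the flow of $\mathcal L$, whose orbits are the origin and the closed curves $\{\mathcal E=s\}$. Conditional on $\mathcal E=s>0$, it is therefore the time average over that orbit.

Let $\mathcal T(s)$ be the period, and let $A(s)=\oint J^2dt$. Green's formula gives $A(s)=\iint_{\mathcal E\le s}w\,dp\,d\xi$, so $A'(s)=\oint w\,dt$. Thus (15) says
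$$\int\frac{e^s}{\mathcal T(s)}\,\big(e^{-s}A\psi\big)'(s)\ \mu(\mathcal E\in ds)=0\qquad\text{for }\psi\in C_c^\infty(0,\infty).$$
On $(0,\infty)$, the energy therefore has density proportional to $\mathcal T(s)e^{-s}$. So $\mu$ is a multiple of $e^{-\mathcal E}dp\,d\xi$, plus a possible atom at the origin.

The first part satisfies the limit of (15) for every $\psi\in C_c^\infty(\mathbb R)$, because the integrand times $e^{-\mathcal E}$ equals $\partial_\xi(J\psi e^{-\mathcal E})$. An atom would contribute its mass times $k_*\psi(0)$, so there is none. Finally,
$$e^{-\mathcal E}\propto e^{-p^2/2}\,e^{k_*\xi-k_*e^\xi},$$
which proves (i).

**The case $k_*=0$.** Let $\mu$ be a limit law of $(p,\mathcal E)$, and put $D=\mathcal E-p^2/2$. Let $\chi(p,\mathcal E)$ be smooth and compactly supported, and take $\partial_p$ at fixed $\mathcal E$. Applying (13) to $\int_0^p\chi\,dp$ gives
$$\langle w\chi\rangle\to\int\chi\,d\mu.$$
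Also $J^2=wD+wk\xi-kJ$. Where $\mathcal E$ is bounded, $|wk\xi|\le wk\log(C/k)+k^2$. Therefore
$$\langle J^2\chi\rangle\to\int D\chi\,d\mu.$$
Applying (13) to $J\chi$ now gives $\int\partial_p(D\chi)\,d\mu=0$.

Since $p^2\le2\mathcal E$, we may take $\chi=p^j\psi(\mathcal E)$ for $j\ge0$. The polynomial $\partial_p(Dp^j)$ has degree $j+1$, so these identities determine all conditional moments of $p$ given $\mathcal E$. The uniform law on $[-\sqrt{2\mathcal E},\sqrt{2\mathcal E}]$ satisfies them and is thus the conditional law. In particular, $\mathbb E_\mu[D\mid\mathcal E]=\frac23\mathcal E$.

Equation (15) becomes
$$\mathbb E_\mu\big[\psi+\tfrac23\mathcal E(\psi'-\psi)\big]=0.$$
Since $\mathbb E_\mu\mathcal E\le2$, this extends to $\psi(\mathcal E)=e^{-s\mathcal E}$. Solving the resulting differential equation in $s$ gives $\mathbb E_\mu e^{-s\mathcal E}=(1+s)^{-3/2}$.

Hence $\mu$ has density proportional to $e^{-\mathcal E}=e^{-p^2/2}e^{-D}$ on $\{D\ge0\}$. Finally, $D=J-k\xi$, and $J\to0$ in probability because $\langle k|J|\rangle=O(k)$. This proves (ii). ∎
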